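# Ranking Forests Beyond Consistency: Margin Bounds for Kendall Medians

Claude

*Autonomous unpublished manuscript*

**Abstract**—A ranking forest combines randomized scoring rules through their median for the Kendall distance. The existing theory shows that, under a noise condition, the median of AUC-consistent rules is AUC-consistent. It gives no gain over a single rule. We bound the AUC deficit of the median by a hinge functional of the pairwise voting margins, for every distribution and without transitivity of the votes. The noise condition can therefore be dropped, and consistency of the base rule can be replaced by a slight edge over chance on most pairs. The bound also yields a bias–variance inequality for a forest of $m$ trees, with variance of order $1/m$ when the posterior probability has a bounded density. As an application, we prove that Kendall aggregation can improve the exponent of the learning rate. In dimension $q\ge2$ and for smoothness $\beta\in(1,3/2]$, the median of Mondrian ranking trees attains the minimax rate $n^{-2\beta/(2\beta+q)}$. A single such tree, however it is tuned, cannot beat $n^{-2/(2+q)}$.

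**Index Terms**—Bipartite ranking, AUC criterion, rank aggregation, Kemeny median, voting margin, Mondrian process, minimax rate.

## 1 Introduction

In bipartite ranking, one learns from binary labels an ordering of the input space that puts likely positives first. The RANKING FOREST method of Clémençon [1], see also [2], carries Breiman's random forests [3] over to this task. Many randomized ranking trees are grown, and the output is an ordering that minimizes the total Kendall distance to them.

The main guarantee for the method is Theorem 4.1 of [1]: a median of AUC-consistent rules is AUC-consistent. It assumes that the posterior probability has a continuous law, stays away from $0$ and $1$, and satisfies a noise condition with exponent $\alpha<1$. Its proof turns an AUC deficit $r$ for the trees into a deficit of order $r^{\alpha/(1+\alpha)}$ for the forest. The guarantee is thus weaker for the forest than for one tree. Experiments point the other way, and the conclusion of [1] leaves their explanation open.

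Three other lines of work are relevant. Balcan *et al.* [4] and Ailon and Mohri [5] convert a pairwise classifier into a ranking, multiplying its regret by at most $2$ with degree ordering, and by $1$ in expectation with QuickSort. These reductions give no gain over a typical tree when applied to the averaged votes. Applied to majority votes, they concern procedures other than the Kendall median, which depends on the sizes of the majorities. Next, the statistical theory of Kemeny medians [6], [7] identifies the median with the majority order under stochastic transitivity, which the votes of a forest need not satisfy. Finally, voting can make inconsistent classifiers consistent [8], and averaging purely random regression trees improves their rate [9], [10]. Those analyses treat each input separately, whereas a Kendall median couples all pairs of inputs.

This article shows that the Kendall median also improves on its members. Theorem 4.1 is a distribution-free margin inequality. Theorem 4.2 contains the theorem of [1] and extends it to inconsistent base rules. Theorem 4.3 quantifies the effect of the number of trees. Theorems 4.4 and 4.5 exhibit a ranking forest that is minimax optimal although its trees are not. To our knowledge, no such improvement of rate was known for Kendall aggregation in bipartite ranking.

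Section 2 fixes notation and Section 3 describes the forests. The results are stated in Section 4, and Section 5 shows that some of their features cannot be improved. Section 6 concludes. Proofs are in the Appendix.

## 2 Background and Preliminaries

### 2.1 Bipartite Ranking

Let $(X,Y)$ take values in $\mathcal X\times\{-1,+1\}$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=+1\mid X=x\}$ and $p=\mathbb P\{Y=+1\}\in(0,1)$. Let $\mathcal S$ be the set of measurable functions $s:\mathcal X\to\mathbb R$, called scoring functions. For a pair $(x,x')$, put
$$\Delta=\eta(x)-\eta(x'),\qquad I_s=\mathbb I\{s(x)<s(x')\}+\tfrac12\mathbb I\{s(x)=s(x')\}.$$
Given a symmetric probability measure $\nu$ on $\mathcal X^2$, the *regret* of $s$ is
$$r_\nu(s)=\int\Delta_+\,I_s\,d\nu=\int\eta(x)(1-\eta(x'))\,(I_s-I_\eta)\,d\nu .$$
The two expressions agree because $I_s-I_\eta$ is antisymmetric. We omit the subscript when $\nu=\mu\otimes\mu$. Then
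$$r(s)=p(1-p)\,(\mathrm{AUC}^*-\mathrm{AUC}(s)),$$
where $\mathrm{AUC}^*=\mathrm{AUC}(\eta)$ is the largest possible area under the ROC curve. A sequence of random scoring functions is *AUC-consistent* if its regret tends to $0$ in probability, and *strongly* so if the convergence is almost sure.

To rank a batch of $N\ge2$ fresh i.i.d. inputs $\tilde X_1,\dots,\tilde X_N$, one takes
$$\nu_N=\frac1{N(N-1)}\sum_{i\ne j}\delta_{(\tilde X_i,\tilde X_j)} .$$
This random measure has mean $\mu\otimes\mu$. The regret $r_{\nu_N}$ is the excess ranking error on the batch, averaged over its labels.

### 2.2 The Kendall Distance

The Kendall distance is $d_\nu(s,t)=\int|I_s-I_t|\,d\nu$. A discordant pair costs $1$, and a pair tied by exactly one of the two rules costs $1/2$. For $\nu=\mu\otimes\mu$ we write $d$. This is the distance $d_{\tau_X}$ of [1].

## 3 Ranking Forests

### 3.1 Medians and Margins

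A *$\nu$-median* of $s_1,\dots,s_m$ is a minimizer over $\mathcal S$ of
$$s\mapsto\frac1m\sum_{j=1}^md_\nu(s,s_j).$$
A minimizer over a subclass $\mathcal S_0$ is a *median restricted to $\mathcal S_0$*. The algorithm of [1] optimizes over all rankings of the cells of the common refinement of the trees. For a product measure this produces an unrestricted median (Appendix A). Medians for $\nu_N$ always exist. Our results hold for any measurable choice of median.

The *empirical margin* of a pair is
$$\widehat M(x,x')=\frac2m\,\#\{j:s_j(x)>s_j(x')\}-1 .$$
It is the pairwise version of the voting margin in [3].

A randomized rule $S=S_{\mathcal D_n}(\cdot,Z)$ depends on an i.i.d. training sample $\mathcal D_n$ and an independent seed $Z$. A forest consists of rules $S_1,\dots,S_m$ built from the same sample and i.i.d. seeds. Given $\mathcal D_n$, the mean of $\widehat M$ is the *margin*
$$M(x,x')=2\,\mathbb P\{S(x)>S(x')\mid\mathcal D_n\}-1 .$$

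### 3.2 Mondrian Ranking Trees

Let $\mathcal X=[0,1]^q$ and $h>0$. The Mondrian process [11] starts from the single cell $\mathcal X$. Each cell is cut, independently of the others, at a rate equal to the sum of its side lengths. The cut is perpendicular to a side chosen in proportion to its length, at a uniform position. We stop the process at time $1/h$.

The *Mondrian ranking tree of width $h$* scores each cell by the proportion of positive labels among its training points. Empty cells receive the score $0$. Only the resulting order of the cells enters the median.

## 4 Main Results

We begin with a deterministic statement.

**Theorem 4.1** (MARGIN INEQUALITY.) *Let $\eta$ and $\nu$ be arbitrary, and let $\bar s$ be a $\nu$-median of $s_1,\dots,s_m$. For all $a,b\ge0$,*
$$r_\nu(\bar s)\le\int_{\{\Delta>0\}}\big(\Delta-(a+b\Delta)\widehat M\big)_+\,d\nu. \tag{1}$$
*Moreover, for every $J\subset\{1,\dots,m\}$ with $|J|>m/2$,*
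$$r_\nu(\bar s)\le\frac{2}{2|J|-m}\sum_{j\in J}r_\nu(s_j). \tag{2}$$

The parameters $a$ and $b$ appear only in the analysis. A pair contributes nothing to (1) once its margin reaches $\Delta/(a+b\Delta)$, even if nearly half of the trees misorder it.

With $J=\{1,\dots,m\}$, inequality (2) bounds the regret of the median by twice the mean regret, so rates are preserved without any noise condition. This special case is the counterpart for Kendall medians of the factor $2$ in [4]. For general $J$, (2) shows that a minority of arbitrary trees costs only a constant factor, as for geometric medians [12].

**Theorem 4.2** (CONSISTENCY FROM WEAK RULES.) *Let $\bar S_n$ be a $\mu\otimes\mu$-median of a forest of size $m_n$. Then $\bar S_n$ is AUC-consistent in each of the following cases.*

*(i) The base rule is AUC-consistent, and $(m_n)$ is arbitrary.*

*(ii) $m_n\to\infty$ and, for a pair drawn from $\mu\otimes\mu$ independently of $\mathcal D_n$,*
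$$\lim_{\gamma\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\{\Delta>0,\ M\le\gamma\}=0. \tag{3}$$

*If $m_n$ is constant and the base rule is strongly AUC-consistent, so is $\bar S_n$. If $\eta(X)$ has no atom, all these conclusions also hold for medians restricted to any class containing a strictly increasing transform of $\eta$.*

Condition (3) allows base rules whose mean AUC is arbitrarily close to $1/2$. An example is the rule equal to $\eta$ with probability $0.51$ and to $-\eta$ otherwise.

In the next result $\nu$ may be random, provided it is independent of the sample and the seeds. Write $\bar\nu=\mathbb E\nu$ and $F(u)=\bar\nu\{0<\Delta\le u\}$.

**Theorem 4.3** (BIAS AND VARIANCE OF THE MEDIAN.) *Let $\bar S$ be a $\nu$-median of a forest of size $m$ with base rule $S$. For all $a>0$ and $b\ge0$,*
$$\mathbb E\,r_\nu(\bar S)\le \mathcal B(a,b)+\int_0^\infty F(2u)\,e^{-mu^2/(2a^2)}du+\frac{4b^2}m\,\mathbb E\,r_{\bar\nu}(S), \tag{4}$$
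*where*
$$\mathcal B(a,b)=\mathbb E\int_{\{\Delta>0\}}\big(2\Delta-(a+b\Delta)M\big)_+\,d\bar\nu .$$
*If $F(u)\le Ku$ for all $u>0$, the middle term of (4) is at most $2Ka^2/m$.*

The term $\mathcal B$ does not depend on $m$, and no complexity of a function class appears. For a batch, the bound is the same for every $N\ge2$.

We now apply (4) to Mondrian trees. Let $q\ge2$, $\beta\in(1,3/2]$ and $L\ge4$. The class $\mathcal P(\beta,L)$ consists of the distributions with $\mathcal X=[0,1]^q$ that satisfy two conditions.

- **(A1)** The law $\mu$ has a density $f$ with $1/L\le f\le L$, and $\eta$ is $C^1$ with $|\nabla\eta|\le L$. Both $f$ and $\nabla\eta$ are $(\beta-1)$-Hölder with constant $L$.
- **(A2)** Either (a) $|\nabla\eta|\ge1/L$ everywhere, or (b) $q\ge3$ and $\mathbb E[\mathbb I\{\eta(X)\in U\}/|\nabla\eta(X)|]\le L|U|$ for every interval $U$.

Alternative (b) allows $\eta$ to have critical points.

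**Theorem 4.4** (RATE OF THE FOREST.) *Let $\nu$ be $\mu\otimes\mu$, $\mathrm{Leb}\otimes\mathrm{Leb}$, or $\nu_N$ with any $N\ge2$. Let $\bar S$ be a $\nu$-median of $m$ Mondrian ranking trees of width $h\le1$. For every distribution in $\mathcal P(\beta,L)$,*
$$\mathbb E\,r_\nu(\bar S)\le C\Big(h^{2\beta}+\frac1{nh^q}+\frac{h^2}m\Big),$$
*where $C$ depends only on $q,\beta,L$. In particular, if $h=n^{-1/(2\beta+q)}$ and $m\ge n^{(2\beta-2)/(2\beta+q)}$, then*
$$\mathbb E\,r_\nu(\bar S)\le 3C\,n^{-2\beta/(2\beta+q)} .$$

The median for $\mathrm{Leb}\otimes\mathrm{Leb}$ requires no knowledge of $\mu$. Since $r\le L^2r_{\mathrm{Leb}\otimes\mathrm{Leb}}$, its true regret has the same rate.

**Theorem 4.5** (LOWER BOUNDS.) *There is $c>0$, depending only on $q$ and $\beta$, such that the following hold for all $n\ge1$.*

*(i) Every scoring rule $\hat s$ learned from $\mathcal D_n$, randomized or not, satisfies*
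$$\sup_{\mathcal P(\beta,L)}\mathbb E\,r(\hat s)\ge c\,n^{-2\beta/(2\beta+q)} .$$

*(ii) Let $\mu$ be uniform and $\eta(x)=1/4+x^{(1)}/2$, a distribution in $\mathcal P(\beta,L)$. A Mondrian ranking tree $S$ of any width $h>0$ satisfies*
$$\mathbb E\,r(S)\ge c\,n^{-2/(2+q)} .$$

The forest is therefore minimax optimal, and it beats the best-tuned tree by a power of $n$. For averaged regression trees, the corresponding separation is due to Mourtada, Gaïffas and Scornet [10]. We take from their work the idea of exploiting the symmetry of a Mondrian cell around a point. Part (i) is a standard hypercube argument, included to certify optimality. See [13] for earlier minimax bounds in bipartite ranking.

**Remark 1** (ON COMPUTATION.) Exact medians are NP-hard to compute in general. If $\bar s$ minimizes the median criterion only up to $\varepsilon$, Lemma B.1 shows that (1) and (4) hold with the extra term $(a+b)\varepsilon/2$.

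## 5 Examples

Three examples show the limits of the first two theorems.

*The constant 2.* Take two points with different values of $\eta$ and $m=2k+1$ strict orders, of which $k+1$ are wrong. The median is wrong, and its regret is $(2k+1)/(k+1)$ times the mean regret. Hence the numerator $2$ in (2) cannot be replaced by a smaller universal constant.

*Restricted medians and atoms.* Let $X$ be uniform on $[0,1]$ and $\eta(x)=\frac14+\frac12\mathbb I\{x>1/2\}$. Let every base rule be $s(x)=x$, which has zero regret. Put $t(x)=x-\mathbb I\{x>0.9\}$ and $\mathcal S_0=\{\eta,t\}$. Since $d(s,t)=0.18<1/4=d(s,\eta)$, the restricted median is $t$, and $r(t)>0$. The hypothesis on atoms in the last sentence of Theorem 4.2 cannot be dropped.

*Restricted medians and rates.* Let $X$ be uniform on $[0,1]$ and $\eta(x)=1/4+x/2$. All distributional assumptions of [1] hold. For $k$ a power of $2$, divide $[0,1]$ into $k$ equal intervals. Let $s_k$ order the intervals correctly and reverse the order inside each. Then $d(s_k,\eta)=1/k$ and $r(s_k)=1/(12k^2)$.

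Obtain $t_k$ from $s_k$ by moving $(1-1/(8k),1]$ to the bottom. Then $d(s_k,t_k)\le1/(4k)$. Comparing the moved interval with $[0,1/2]$ gives $r(t_k)\ge3/(256k)$. Let $\mathcal S_0$ consist of $\eta$ and all the $t_l$. Since $d(t_l,\eta)\in[3/(4l),5/(4l)]$, the triangle inequality gives $d(s_k,t_l)\ge3/(8k)$ for $l\neq k$. The restricted median of copies of $s_k$ is thus $t_k$, whose regret is at least of order $\sqrt{r(s_k)}$.

The preservation of rates mentioned just before Theorem 4.1 of [1] therefore fails for a general class $\mathcal S_0$. By (2), it holds for unrestricted medians.

## 6 Concluding Remarks

The accuracy of a Kendall median is controlled by the voting margins of its members, whether or not the votes are transitive. This removes the noise condition from the consistency theorem, covers weak base rules, and proves that a ranking forest can learn at a faster rate than its trees.

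Theorems 4.1–4.3 apply to any base rule, including randomized TREERANK. We have estimated the margins only for Mondrian trees, whose partitions ignore the labels. Doing so for greedy splits remains open. We also make no optimality claim for $\beta>3/2$, where terms of order $h^3$ in our proof become dominant.

## Appendix A: Medians of Trees

Let $\nu=\lambda\otimes\lambda$, and let $s_1,\dots,s_m$ be constant on the cells of a finite partition. Given $s\in\mathcal S$, draw independently a point $\xi_C\sim\lambda(\cdot\mid C)$ in each cell $C$ of positive mass. Let $s^\xi$ equal $s(\xi_C)$ on $C$, and $0$ on null cells.

Pairs in distinct cells contribute equally to $\mathbb E\,d_\nu(s^\xi,s_j)$ and to $d_\nu(s,s_j)$. Pairs in the same cell contribute nothing to the former. Some ranking of the cells is thus at least as good as $s$ for the median criterion. There are finitely many such rankings, and the best one is a $\nu$-median.

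## Appendix B: Technical Proofs

### B.1 Proof of Theorem 4.1

Write $I=I_{\bar s}$ and
$$G_j=|I-I_{s_j}|-I_{s_j},\qquad G=\frac1m\sum_{j=1}^mG_j .$$
Thus $G(x,x')$ is the Kendall cost saved on the pair by placing $x$ strictly above $x'$. We have $G_j\ge-I$ and $G_j\ge I-2I_{s_j}$. Also, $G_j=I$ when $s_j(x)>s_j(x')$. Consequently
$$G\ge I\widehat M,\qquad mG\ge(2|J|-m)I-2\sum_{j\in J}I_{s_j}. \tag{5}$$

**Lemma B.1** *If $\bar s$ minimizes the median criterion over $\mathcal S$ up to $\varepsilon\ge0$, then for all $a,b\ge0$,*
$$\int_{\{\Delta>0\}}(a+b\Delta)\,G\,d\nu\le(a+b)\varepsilon/2 .$$

*Proof.* Let $g:\mathcal X\to\mathbb Z$ be measurable, let $\phi:\mathbb R\to(0,1)$ be strictly increasing, and put $t=g+\phi\circ\bar s$. Then $I_t=I$ where $g(x)=g(x')$, and $I_t=0$ where $g(x)>g(x')$. By symmetry,
$$2\int\mathbb I\{g(x)>g(x')\}\,G\,d\nu=\frac1m\sum_j\big(d_\nu(\bar s,s_j)-d_\nu(t,s_j)\big)\le\varepsilon .$$
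Take $g=\lfloor2^k\eta\rfloor$ and let $k\to\infty$. Dominated convergence gives $\int_{\{\Delta>0\}}G\,d\nu\le\varepsilon/2$.

Next take $g=\mathbb I\{\eta>u\}$ and integrate over $u\in[0,1]$. This standard decomposition into bipartitions (see [5]) gives $\int\Delta_+G\,d\nu\le\varepsilon/2$. Add the two inequalities with weights $a$ and $b$. ∎

With $\varepsilon=0$, the lemma and the first part of (5) give
$$r_\nu(\bar s)\le\int_{\{\Delta>0\}}\big(\Delta I-(a+b\Delta)G\big)d\nu\le\int_{\{\Delta>0\}}I\,\big(\Delta-(a+b\Delta)\widehat M\big)d\nu .$$
Since $0\le I\le1$, (1) follows. For (2), multiply the second part of (5) by $\Delta_+$, integrate, and use $\int\Delta_+G\,d\nu\le0$. ∎

### B.2 Proof of Theorem 4.2

Here $\nu=\mu\otimes\mu$. For both kinds of median, $\int_{\{\Delta>0\}}G\,d\nu\le0$. In the unrestricted case this is Lemma B.1. In the restricted case $\Delta\ne0$ almost everywhere, so twice this integral is the criterion of the median minus that of $\eta$.

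Put $H(\gamma)=\nu\{\Delta>0,\widehat M\le\gamma\}$. By (5), $\int_{\{\Delta>0\}}I\widehat M\,d\nu\le0$. Hence $\gamma\int_{\{\Delta>0,\widehat M>\gamma\}}I\,d\nu\le H(0)$ for $\gamma>0$. As $\Delta\le1$,
$$r(\bar S_n)\le H(\gamma)+H(0)/\gamma . \tag{6}$$

If $\widehat M\le1/2$, at least a quarter of the $I_{S_j}$ are positive. Moreover, for every $u>0$,
$$\nu\{\Delta>0,\ I_{S_j}>0\}\le F(u)+2r(S_j)/u .$$
Taking $\gamma=1/2$ in (6) therefore gives
$$r(\bar S_n)\le3H(1/2)\le12F(u)+\frac{24}{u\,m_n}\sum_jr(S_j).$$
For every distribution, $F(u)\to0$ as $u\downarrow0$. This proves the almost sure statement. Regrets are bounded, so taking expectations proves (i).

For (ii), Hoeffding's inequality gives
$$\mathbb EH(\gamma)\le\mathbb P\{\Delta>0,\ M\le2\gamma\}+e^{-m_n\gamma^2/2}.$$
By (3), $\limsup_n\mathbb EH(\gamma)\to0$ as $\gamma\downarrow0$. In particular $\mathbb EH(0)\to0$. Take expectations in (6), let $n\to\infty$, and then let $\gamma\downarrow0$. ∎

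### B.3 Proof of Theorem 4.3

Let $\zeta=M-\widehat M$. For $\Delta>0$,
$$\big(\Delta-(a+b\Delta)\widehat M\big)_+\le\big(2\Delta-(a+b\Delta)M\big)_++(a\zeta-\Delta/2)_++\Delta\,(b\zeta-1/2)_+ .$$
Insert this in (1) and take expectations. By independence, $\nu$ may be replaced by $\bar\nu$. The first term gives $\mathcal B(a,b)$.

Given the sample and the pair, $\widehat M$ is a mean of $m$ i.i.d. signs. By Hoeffding's inequality,
$$\mathbb E(a\zeta-\Delta/2)_+\le\int_{\Delta/2}^\infty e^{-mu^2/(2a^2)}du .$$
Integration over $\{\Delta>0\}$ gives the middle term of (4). If $F(u)\le Ku$, that term is at most $\int_0^\infty2Ku\,e^{-mu^2/(2a^2)}du=2Ka^2/m$.

Finally, $(y-1/2)_+\le y^2/2$ for all real $y$, and
$$\mathbb E[\zeta^2\mid\mathcal D_n]=\frac{1-M^2}m\le\frac{2(1-M)}m\le\frac8m\,\mathbb E[I_S\mid\mathcal D_n].$$
This gives the last term. ∎

### B.4 Two Lemmas on Mondrian Trees

From now on, $C$ and $c$ denote positive constants depending only on $q,\beta,L$. An *exponential box at $x$* is
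$$B=\prod_{i=1}^q\,[x^{(i)}-hE_i^-,\ x^{(i)}+hE_i^+],$$
where the $E_i^\pm$ are independent standard exponential variables. The Mondrian cell of $x$ has the law of $B\cap\mathcal X$ [10, Proposition 1]. Pairwise votes require a two-point version of this fact.

**Lemma B.2** *Let $\rho=\|x-x'\|_1>0$. The cells of $x$ and $x'$ can be coupled with independent exponential boxes $B$ at $x$ and $B'$ at $x'$ so that they equal $B\cap\mathcal X$ and $B'\cap\mathcal X$, except with probability at most $\delta=\min(1,4qh/\rho)$.*

*Proof.* Let $\Pi,\Pi'$ be independent Poisson processes of axis-parallel hyperplanes of $\mathbb R^q$, with unit intensity in position and time for each direction. Let $B$ be the box around $x$ cut out by $\Pi$ up to time $1/h$. Define $B'$ likewise from $x'$ and $\Pi'$. These are independent exponential boxes.

Let $\tau$ be the first time at which $\Pi$ separates $x$ from $x'$. It is exponential with rate $\rho$. Cut the cell of $x$ with $\Pi$ throughout. Cut the cell of $x'$ with $\Pi$ up to and including time $\tau$, and with $\Pi'$ afterwards. The two cells coincide before $\tau$ and evolve independently afterwards, with the Mondrian rates. They thus have the required joint law, and the cell of $x$ is $B\cap\mathcal X$.

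The cell of $x'$ is $B'\cap\mathcal X$ unless one of two events occurs.

- One of the $2q$ faces of $B'$ is born by time $\tau$. Each birth time is uniform on $[0,1/h]$ and independent of $\tau$. This event has probability at most $2qh\,\mathbb E\tau=2qh/\rho$.
- A hyperplane of $\Pi$ meets $B'$ by time $\tau$. Given $B'$, such hyperplanes arrive at rate $\ell$, the sum of the side lengths of $B'$. This event has probability at most $\mathbb E\ell/\rho=2qh/\rho$. ∎

Let $B$ be an exponential box at $x$, with center $z_B$. Let $S_B$ be the score that the sample assigns to $B\cap\mathcal X$. Define $A$ and $e$ by
$$S_B=\eta(x)+A+e,\qquad A=\nabla\eta(x)\cdot(z_B-x). \tag{7}$$
The coordinates of $z_B-x$ are independent, with density $h^{-1}e^{-2|u|/h}$. Hence $\mathbb EA^2\le Ch^2$. If $\nabla\eta(x)\neq0$, then $A$ has a symmetric log-concave density bounded by $\sqrt q/(h|\nabla\eta(x)|)$.

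**Lemma B.3** *Under (A1), for $h\le1$,*
$$\int\mathbb E\,e^2\,\mu(dx)\le C\big(h^{2\beta}+1/(nh^q)\big).$$

*Proof.* Let $\bar\eta$ be the $\mu$-average of $\eta$ on the cell of $x$. Fix the partition, and consider a cell $Q$ containing $k$ sample points. Given $k$, the mean squared difference between its score and $\bar\eta$ is at most $1/(4k)$ if $k\ge1$, and at most $1$ if $k=0$. Both bounds are at most $1/(k+1)$, whose expectation is at most $1/(n\mu(Q))$. The expected number of cells is $(1+1/h)^q$ [10, Proposition 2]. Summing over cells gives
$$\int\mathbb E(S_B-\bar\eta)^2\mu(dx)\le C/(nh^q).$$

Let $D$ be the diameter of $B$. Its law does not depend on $x$, and $\mathbb ED^j\le Ch^j$ for $0\le j\le3$. If $B\subset\mathcal X$, the $\mu$-barycenter of $B$ differs from $z_B$ by
$$\mu(B)^{-1}\int_B(z-z_B)\,(f(z)-f(z_B))\,dz ,$$
which has norm at most $L^2D^\beta$. A first-order expansion of $\eta$ at $x$ then gives $|\bar\eta-\eta(x)-A|\le CD^\beta$.

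If $B\not\subset\mathcal X$, the same quantity is at most $CD$, and $x$ lies within distance $D$ of the boundary. Such points have $\mu$-measure at most $CD$. Therefore
$$\int\mathbb E(\bar\eta-\eta(x)-A)^2\mu(dx)\le C\,\mathbb E[D^{2\beta}+D^3]\le Ch^{2\beta}. \qquad∎$$

### B.5 Proof of Theorem 4.4

In all three cases $\bar\nu\le L^2\,\mu\otimes\mu$. It thus suffices to bound the right side of (4) with $\bar\nu=\mu\otimes\mu$.

*Step 1: level sets.* For every interval $U$,
$$\int\frac{\mathbb I\{\eta\in U\}}{|\nabla\eta|}\,d\mu\le C|U|,\qquad\mu\{\eta\in U\}\le C|U| . \tag{8}$$
Also, for $0<t\le2q$ and $u>0$,
$$\bar\nu\{\rho\le t,\ 0<\Delta\le u\}\le\begin{cases}Ctu&\text{under (A2a)},\\ C\min(t^3,u)&\text{under (A2b)}.\end{cases} \tag{9}$$
Under (A2b), (8) follows from the assumption and $|\nabla\eta|\le L$. Then (9) follows from (8) and $\bar\nu\{\rho\le t\}\le Ct^q$.

Under (A2a), divide $\mathcal X$ into a bounded number of cubes, on each of which some partial derivative of $\eta$ has constant sign and modulus at least $1/(2L\sqrt q)$. Integrating first in that coordinate shows that $\{x':\|x'-x\|_1\le t,\ \eta(x')\in U\}$ has volume at most $Ct^{q-1}|U|$. This gives (8) and (9).

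*Step 2: a lower bound on the margin.* Fix the sample and a pair with $\Delta>0$. By (8), we may assume that $\nabla\eta$ is nonzero at both points. Take the independent boxes of Lemma B.2, with decompositions $(A,e)$ and $(A',e')$ as in (7). Put $W=A-A'$. Except with probability at most $\delta$,
$$S(x)-S(x')=\Delta+W+e-e' .$$
Suppose that $W>-\Delta/2$ and that the right side is nonpositive. Then $e'-e>\Delta/2$ and $|W|\le e'-e$. The probability of this event is thus at most $\pi+\pi'$, where
$$\pi=\mathbb P\{|W|\le2|e|,\ \Delta<4|e|\ \mid\mathcal D_n\}$$
and $\pi'$ is defined with $e'$ in place of $e$. Since $W$ is symmetric,
$$M\ge\mathbb P\{|W|<\Delta/2\}-2(\pi+\pi'+\delta).$$

The density of $W$ is symmetric and log-concave, so $t\mapsto\mathbb P\{|W|<t\}$ is concave on $[0,\infty)$. By Chebyshev's inequality, it is at least $1/2$ at $t=Ch$. Hence there is a constant $\kappa=\kappa(q,L)\ge1$ such that
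$$\mathbb P\{|W|<\Delta/2\}\ge\frac{3\Delta}{\kappa(h+\Delta)} .$$
Choose $a=\kappa h$ and $b=\kappa$. Then
$$\big(2\Delta-(a+b\Delta)M\big)_+\le2\kappa(h+\Delta)(\pi+\pi')+T, \tag{10}$$
where $T=\big(2\kappa(h+\Delta)\delta-\Delta\big)_+$.

*Step 3: the terms $\pi$ and $\pi'$.* The variable $A'$ is independent of $(A,e,\mathcal D_n)$. The bound on its density gives
$$\mathbb E\pi\le\mathbb E\Big[\min\Big(1,\frac{C|e|}{h|\nabla\eta(x')|}\Big)\,\mathbb I\{\Delta<4|e|\}\Big].$$
Consequently
$$(h+\Delta)\,\mathbb E\pi\le\mathbb E\Big[\Big(\frac{C}{|\nabla\eta(x')|}+4\Big)|e|\ \mathbb I\{\Delta<4|e|\}\Big].$$
The law of $e$ does not depend on $x'$. By (8), the integral of the right side over $\{x':\Delta>0\}$ is at most $C\,\mathbb Ee^2$. The same argument, with the two points exchanged, applies to $\pi'$. By Lemma B.3, these terms contribute at most $C(h^{2\beta}+1/(nh^q))$ to $\mathcal B(a,b)$.

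*Step 4: the term $T$.* Let $\rho_0=16q\kappa h$. On $\{\rho\le\rho_0\}$ we have $\Delta\le L\rho_0$, so $T\le Ch$. This set has measure at most $Ch^q\le Ch^2$ and contributes at most $Ch^3$.

On $\{\rho>\rho_0\}$ we have $2\kappa\delta\le1/2$, so $T\le(8q\kappa h^2/\rho-\Delta/2)_+$. Consider the shells $\{t<\rho\le2t\}$, where $t=2^k\rho_0\le q$ and $k\ge0$. Each contributes at most
$$\frac{Ch^2}t\ \bar\nu\{\rho\le2t,\ 0<\Delta\le Ch^2/t\}.$$
By (9), this is at most $Ch^4/t$ under (A2a), and at most $C\min(h^2t^2,h^4/t^2)$ under (A2b). Both sums over $k$ are at most $Ch^3$, as one sees in the second case by splitting at $t=\sqrt h$. Since $h^3\le h^{2\beta}$, (10) yields
$$\mathcal B(\kappa h,\kappa)\le C\big(h^{2\beta}+1/(nh^q)\big).$$

*Step 5: the variance terms.* By (8), $F(u)\le Cu$, so the middle term of (4) is at most $Ch^2/m$.

If $\Delta>0$ and $I_S>0$, then $\Delta\le2|S-\eta|$ at one of the two points. Using (8), (7) and Lemma B.3,
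$$\mathbb E\,r(S)\le C\int\mathbb E(S-\eta)^2d\mu\le C\big(h^2+1/(nh^q)\big).$$
Substituting the three bounds in (4) completes the proof. ∎

### B.6 Proof of Theorem 4.5

Throughout, $\mu$ is uniform, $\eta_0(x)=1/4+x^{(1)}/2$, and constants do not depend on $L$.

*Part (i).* Let $w=1/(2\lceil n^{1/(2\beta+q)}\rceil)$, and tile $\mathcal X\cap\{x^{(2)}\le1/2\}$ with cubes $Q_l$ of side $w$. Fix a smooth function with values in $[0,1]$, compactly supported in $(0,1)^q$ and equal to $1$ on $[1/4,3/4]^q$. Let $\varphi_l$ be its rescaled copy on $Q_l$. For signs $\omega_l$ and $\theta=c_0w^\beta$, set
$$\eta_\omega=\eta_0+\theta\sum_l\omega_l\varphi_l .$$
If $c_0$ is small enough, then $\eta_\omega\in[1/8,7/8]$ and $|\nabla\eta_\omega|\in[1/4,3/4]$, and $\nabla\eta_\omega$ is $(\beta-1)$-Hölder with constant at most $1$. All these distributions belong to $\mathcal P(\beta,L)$.

Let $H_l$ be the set of pairs with $\varphi_l(x)=1$, $x'^{(2)}>1/2$ and $|x^{(1)}-x'^{(1)}|\le\theta$. These sets and their transposes are disjoint, and the $H_l$ have total measure at least $c\theta$. On $H_l$ we have $\omega_l\Delta\ge\theta/2$. Therefore
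$$r(\hat s)\ge\frac\theta2\sum_l\int_{H_l}\big(\mathbb I\{\omega_l=1\}\,I_{\hat s}+\mathbb I\{\omega_l=-1\}\,(1-I_{\hat s})\big)\,dx\,dx' .$$
Two laws of $\mathcal D_n$ that differ in one sign have Kullback–Leibler divergence at most $Cn\theta^2w^q\le Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Under uniform random signs, each integrand thus has mean at least $1/4$. The average of $\mathbb E\,r(\hat s)$ over $\omega$ is at least $c\theta^2$, which proves (i).

*Part (ii), wide cells.* For $s\in\mathcal S$, let $R_s(x)=1-\int I_s(x,x')\,dx'$ be the mid-rank of $x$. Breaking ties at random shows that $R_s(X)$ is a conditional expectation of a uniform variable. Hence $\mathbb ER_s(X)^2\le1/3=\mathbb E(X^{(1)})^2$.

By symmetrization, $r(s)=\frac14\int\big(|\Delta|-\Delta(1-2I_s)\big)\,dx\,dx'$. For $\eta=\eta_0$ this gives
$$r(s)=\tfrac12\,\mathbb E\big[X^{(1)}(X^{(1)}-R_s(X))\big]\ge\tfrac14\,\mathbb E\big(X^{(1)}-R_s(X)\big)^2 .$$
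The function $R_S$ is constant on cells. On a cell whose first side has length $\ell$, the variance of $X^{(1)}$ is $\ell^2/12$. For the cell of any fixed point, $\ell$ stochastically dominates $\min(hE,1/2)$, with $E$ standard exponential. Thus $\mathbb E\,r(S)\ge c\min(h,1)^2$. This proves (ii) when $h\ge c_1n^{-1/(q+2)}$, for any fixed $c_1\in(0,1)$.

*Part (ii), narrow cells.* Suppose that $h<c_1n^{-1/(q+2)}$, with $c_1$ small. The constants $c$ and $C$ below do not depend on $c_1$. Put $v=\min(1,(nh^q)^{-1/2})$. Then $v\ge n^{-1/(q+2)}$ and $h<c_1v$.

Consider $x,x'\in[1/4,3/4]^q$ with $x^{(2)}-x'^{(2)}\ge1/4$ and $0<\Delta\le c_1v$. By Lemma B.2, with probability at least $c$ both cells have all their sides in $[h,2h]$. They are then distinct. Condition on such cells.

If $nh^q\le1$, both cells are empty with probability at least $(1-2(2h)^q)^n\ge c$. In that case $I_S=1/2$.

If $nh^q>1$, both cells are nonempty with probability at least $1-2\exp(-1)>1/4$. By Markov's inequality, with probability at least $1/8$ each contains between $1$ and $Cnh^q$ points. Condition on such training inputs. Then $S(x)-S(x')$ has mean at most $\Delta+2h\le3c_1v$. Its centered part $V$ has standard deviation $\sigma\ge cv$.

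The variable $V$ is a weighted sum of independent centered Bernoulli variables with parameters in $[1/4,3/4]$. Each has kurtosis below $3$, so $\mathbb EV^4\le3\sigma^4$. Hölder's inequality gives $\mathbb EV_-=\mathbb E|V|/2\ge\sigma/(2\sqrt3)$. By the Paley–Zygmund inequality,
$$\mathbb P\{V\le-\sigma/(4\sqrt3)\}\ge1/48 .$$
For $c_1$ small enough, the pair is misordered on this event.

In both cases $\mathbb EI_S(x,x')\ge c$. Integrating $\Delta\,\mathbb EI_S$ over the pairs considered gives
$$\mathbb E\,r(S)\ge c\,c_1^2v^2\ge c\,c_1^2\,n^{-2/(q+2)}. \qquad∎$$
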